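# Semialgebraic Convex Programming Can Require the Exponential Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the exponential cone cannot be eliminated from exact conic formulations, even when the set being modeled is semialgebraic. Specifically, we construct a proper semialgebraic cone in $\mathbf R^{113}$ that is represented exactly by one positive semidefinite cone and six exponential cones, but has no semidefinite representation of any size. The basic idea is to build the cone around an inequality for circulations on a triangle, which has a short proof using logarithms but no proof by sums of squares of signomials. We also show that, when exact elimination is possible, it can be exponentially expensive. The hypograph of the capacity of a nonnegative $n\times n$ matrix is represented by $n^2$ exponential cones and is semidefinite representable, but for $n\ge3$ every semidefinite representation has size at least $\binom{n}{\lceil n/4\rceil}-2$.

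## 1 Introduction and related work

A *cone representation* of a convex set $D$ is a description
$$D=\{\pi(y):\ y\in\mathbf R^m,\ A(y)\in\mathcal K\},\tag{1}$$
where $\pi$ and $A$ are affine maps and $\mathcal K$ is a cone that a solver accepts. Generic solvers, such as SCS (O'Donoghue et al., 2016) and the Newton-ADMM method of Ali, Wong and Kolter (2017), accept products of nonnegative orthants, second-order cones, positive semidefinite cones and exponential cones.

The last of these is the hardest to support. Its projection has no closed form, and Ali et al. state only a superlinear local rate for it, compared with a quadratic rate for the other three. It is clearly needed for transcendental sets, such as the epigraph of the logistic loss. However, it is also used for *semialgebraic* sets, *i.e.*, those described by polynomial inequalities, and there one might hope to do without it.

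There is evidence for that hope. Chandrasekaran and Shah (2013) studied formulations that combine exponential and conic constraints. Their SAGE cones (Chandrasekaran and Shah, 2016) are the standard semialgebraic examples, when the exponents are rational. These cones turned out to be second-order cone representable (Averkov, 2019; Wang and Magron, 2020; Murray et al., 2021). So is every compact convex semialgebraic set with a Nash-smooth boundary of strictly positive curvature (Scheiderer, 2025).

Some convex semialgebraic sets have no semidefinite representation, contrary to a conjecture of Helton and Nie (2009). The first examples are due to Scheiderer (2018). Later ones include sets of separable states (Fawzi, 2021), copositive cones (Bodirsky et al., 2022) and, in a recent preprint, hyperbolicity cones (OpenAI, 2026). To our knowledge, none of these is known to become representable when exponential cones are allowed.

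In this paper, we give a closed semialgebraic set that does become representable. Thus, a solver with all four cones can model strictly more semialgebraic sets than a semidefinite solver can. We then prove an exponential gap in size for the SAGE-type cone that arises in matrix scaling. Superpolynomial lower bounds on semidefinite size are known for polytopes of NP-hard problems (Lee et al., 2015); our cone, by contrast, has a small exact conic formulation.

Both lower bounds build on an idea of Bodirsky et al. (2022), who used Hahn series to turn semidefinite representations into sums of squares with fractional exponents. We need a version that works on a subvariety and also counts monomials.

Section 2 collects background. Section 3 defines the set and gives its representation. Section 4 shows that the exponential cones cannot be removed. Section 5 treats matrix scaling, and Section 6 discusses limitations. All proofs are in the supplement.

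## 2 Background

### 2.1 Cone representations

The exponential cone is
$$\mathcal K_{\exp}=\operatorname{cl}\{(a,b,c):\ b>0,\ c\ge b\exp(a/b)\}.$$
Orthants, second-order cones and products of positive semidefinite cones are linear sections of a single positive semidefinite cone. So we may take $\mathcal K=\mathbf S^k_+\times\mathcal K_{\exp}^N$ in (1), and we then say that $D$ is *representable with $N$ exponential cones*. When $N=0$, we say that $D$ is *semidefinite representable*, with *size* $k$. The maps $\pi$ and $A$ may have arbitrary real coefficients.

The next lemma is a standard form of conic duality.

**Lemma 2.1.** *Let $D\neq\emptyset$ have a representation (1). Without increasing $N$, or increasing $k$ when $N=0$, we can choose the representation so that an affine function $\ell$ is nonnegative on $D$ if and only if*
$$\ell(\pi(y))=b+\langle B,A(y)\rangle\quad\text{for all }y,\tag{2}$$
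*for some $b\ge0$ and $B\in\mathcal K^*$. The cone of such functions $\ell$ is representable with $N$ exponential cones, and with size at most $k+1$ when $N=0$.*

### 2.2 Factorizations

A *kernel* is a real function on a product $Z\times Y$. We call it *semidefinite* if it equals $\langle A(z),B(y)\rangle$, for some maps $A,B$ into a cone $\mathbf S^k_+$. We use three elementary facts.

- **F1.** The constant $1$ is semidefinite. Semidefinite kernels are closed under addition, and under multiplication by nonnegative functions of $z$ alone or of $y$ alone.
- **F2.** The square of a finite sum $\sum_l a_l(z)b_l(y)$ is semidefinite.
- **F3.** Suppose that, for each $z$, a kernel is a globally nonnegative quadratic polynomial evaluated at a vector depending only on $y$. Then it is semidefinite.

Write $\varphi(s)=e^s-1-s\ge0$. An *exponential kernel* has the form
$$a(z)\,b(y)\,\varphi\big(w(z)+\eta(y)\big),\qquad a,b\ge0.$$
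It is the inner product of $a\cdot(w,1,e^w)\in\mathcal K_{\exp}$ with $b\cdot(-1,-1-\eta,e^\eta)\in\mathcal K_{\exp}^*$.

The following is the easy direction of the factorization theorem of Yannakakis (1991) and Gouveia et al. (2013).

**Lemma 2.2.** *Let $\ell_y$, $y\in Y$, be affine functions on $\mathbf R^n$, and let $Z\subseteq\mathbf R^n$. Suppose that $\ell_y(z)$ is, on $Z\times Y$, the sum of a semidefinite kernel and $N$ exponential kernels. Then there is a set $E$, representable with $N$ exponential cones, such that*
$$Z\subseteq E\subseteq\{z:\ \ell_y(z)\ge0\text{ for all }y\in Y\}.$$

### 2.3 Signomials and Hahn series

Here, a *monomial* on $\mathbf R^n_{++}$ is a function $x^\alpha$ with $\alpha\in\mathbf Q^n$; negative exponents are allowed. A *signomial* is a finite real linear combination of monomials, and $\mathcal R$ denotes the ring of signomials. A signomial that is bounded on the whole open orthant is constant.

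Let $\mathbf F$ be the field of formal series $\sum_{\gamma\in\mathbf R}a_\gamma T^\gamma$ with real coefficients and reverse well-ordered support. It is real closed, and $T$ exceeds every real number. A series is *infinitesimal* if all its exponents are negative.

By the Tarski–Seidenberg principle (Bochnak et al., 1998), first-order statements in the language of ordered fields, with real parameters, hold in $\mathbf F$ exactly when they hold in $\mathbf R$. We write $D(\mathbf F)$ for the extension of a semialgebraic set $D$ to $\mathbf F$.

**Substitutions.** Let $\mathcal R((T))\supseteq\mathbf F$ be the ring of such series with coefficients in $\mathcal R$. Take finitely many $\mathbf Q$-linearly independent reals $\gamma_l$, monomials $\mu_l$, and infinitesimal series $\delta_l\in\mathcal R((T))$. Choose $\mathbf Q$-linear maps $\chi_l:\mathbf R\to\mathbf Q$ with $\chi_l(\gamma_l)=1$ and $\chi_l(\gamma_j)=0$ for $j\ne l$. Define
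$$\sigma\Big(\sum_\gamma a_\gamma T^\gamma\Big)=\sum_\gamma a_\gamma T^\gamma\prod_l\mu_l^{\chi_l(\gamma)}(1+\delta_l)^{\chi_l(\gamma)},\tag{3}$$
using binomial series.

All the binomial series are supported in the monoid generated by the supports of the $\delta_l$. This monoid is reverse well-ordered (Neumann, 1949), so each coefficient in (3) is a finite sum. Hence $\sigma:\mathbf F\to\mathcal R((T))$ is a homomorphism of $\mathbf R$-algebras, with
$$\sigma(T^{\gamma_l})=\mu_l(1+\delta_l)T^{\gamma_l}.$$
We call $\sigma$ a *substitution*. Evaluating its coefficients at $x\in\mathbf R^n_{++}$ gives a homomorphism $\sigma_x:\mathbf F\to\mathbf F$.

## 3 The set and its basic properties

### 3.1 An inequality on a triangle

Index $\mathbf R^6$ by the arcs $a=(i,j)$, where $i,j\in\{1,2,3\}$ and $i\ne j$. For $v\in\mathbf R^3_{++}$, write $[v]_a=v_i/v_j$. The vectors $\log[v]$ form a plane $\mathcal G\subseteq\mathbf R^6$; let $P$ be the orthogonal projection onto it. Its orthogonal complement is the space of *circulations*,
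$$\mathcal G^\perp=\{m:\ m_{12}-m_{21}=m_{23}-m_{32}=m_{31}-m_{13}\}.$$
For every nonnegative circulation $m$,
$$f(m,v):=\sum_a m_a([v]_a-1)=\sum_a m_a\varphi(\log[v]_a)\ge0.\tag{4}$$

One can also prove (4) algebraically, by decomposing $m$ into cycles. That proof has two cases, depending on the direction of the net flow around the triangle. The next lemma says that no single sum of squares covers both.

**Lemma 3.1.** *No sum of squares of signomials in $(m,v)$ agrees with $f$ for all positive circulations $m$ and all $v\in\mathbf R^3_{++}$.*

We will arrange that $m$ is an elementwise product $\beta\circ\xi$, where $\xi$ belongs to a point of our set and $\beta$ belongs to a valid inequality. Neither one then determines the direction of the flow.

### 3.2 Final construction

Let $\mathcal U$ be the space of $6\times15$ matrices whose diagonal $(U_{aa})_a$ is a circulation; it has dimension $88$. The variable of our set is
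$$z=(p,u,s_2,s_1,s_0,t)\in\mathbf R^{15}\times\mathcal U\times\mathbf R\times\mathbf R^6\times\mathbf R\times\mathbf R\cong\mathbf R^{112},$$
where $p=(\xi,c,r)\in\mathbf R^6\times\mathbf R^6\times\mathbf R^3$. All norms are Euclidean or Frobenius. For $\beta\in\mathbf R^6$ and $U\in\mathbf R^{6\times15}$, put
$$\begin{aligned}
\rho&=s_2-\|p\|^2,\\
\Delta_z(\beta)&=\rho\|\beta\|^2-2(s_1-up)^T\beta+s_0-\|u\|^2,\\
G_z(\beta,U)&=\|\beta p^T-u+U\|^2+\Delta_z(\beta).
\end{aligned}$$
Expanding the square shows that $G_z$ is affine in $z$:
$$G_z(\beta,U)=s_2\|\beta\|^2-2s_1^T\beta+s_0+2\langle U,\beta p^T-u\rangle+\|U\|^2.$$

Let $C_0$ be the set of $z$ satisfying
$$\begin{gathered}
\Delta_z(\beta)\ge0\quad\text{for all }\beta\in\mathbf R^6,\\
|c_{ij}r_j-\xi_{ij}r_i|\le\rho\quad\text{for all arcs }(i,j),\\
\xi\ge0,\qquad c\ge0,\qquad r_1,r_2,r_3\ge t\ge1,\qquad 200\|p\|^8\le t^7s_2.
\end{gathered}\tag{5}$$
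For $y=(\beta,U,\lambda)$ in $Y=[0,1]^6\times\mathcal U\times\mathbf R^3_{++}$, define the affine function
$$\ell_y(z)=\sum_a(\beta_ac_a+t)[\lambda]_a-\beta^T\xi+G_z(\beta,U).\tag{6}$$
Our set is
$$C=\{z\in C_0:\ \ell_y(z)\ge0\text{ for all }y\in Y\}.\tag{7}$$

**Lemma 3.2.** *The set $C_0$ is semidefinite representable. The set $C$ is closed, convex and semialgebraic, has nonempty interior, and contains no line.*

**Atoms.** An *atom* is a point $z=(p,u,\|p\|^2,up,\|u\|^2,t)$ with
$$\xi\ge0,\qquad c=\xi\circ[r],\qquad r_1,r_2,r_3\ge t\ge1,\qquad200\|p\|^6\le t^7.$$
Atoms lie in $C_0$ and have $\rho=0$.

At an atom, (6) is a copy of (4), plus a cushion proportional to $t$, plus a penalty that vanishes only if $\beta\circ\xi$ is a circulation. At an average of atoms, $\rho$ is the variance of $p$. The variables $u$ and $U$ turn this variance into curvature in every direction of $\beta$.

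So there are two regimes. For small $\rho$, the logarithmic proof of (4) still works. For large $\rho$, the curvature supplies a sum of squares. To state this, write $L=\|p\|/t$, so that $L\ge1$ on $C_0$.

**Lemma 3.3.** *On $\{z\in C_0:\rho<12L^3t\}\times Y$, the kernel $\ell_y(z)$ is the sum of a semidefinite kernel and six exponential kernels. In particular, every atom lies in $C$.*

**Lemma 3.4.** *On $\{z\in C:\rho\ge12L^3t\}\times Y$, the kernel $\ell_y(z)$ is semidefinite.*

## 4 Separation guarantees

We first describe what a semidefinite representation implies at infinity.

Let $D$ be semidefinite representable with size $k$. Fix a point $z\in D(\mathbf F)$, a substitution $\sigma$, and a set $\Omega\subseteq\mathbf R^n_{++}$. We call $g:\Omega\to\mathbf R$ a *limit slack* if there is an affine function $\ell$ with coefficients in $\mathbf F$, nonnegative on $D(\mathbf F)$, such that $\ell(\sigma_xz)-g(x)$ is infinitesimal for every $x\in\Omega$.

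**Lemma 4.1.**

*(i) Every limit slack agrees on $\Omega$ with a sum of squares of signomials.*

*(ii) Suppose that $\Omega=\mathbf R^n_{++}$ and that all $\delta_l=0$ in (3). Then these signomials can be chosen in the span of at most $k+1$ monomials, which are the same for all limit slacks.*

Suitable atoms make $f$ a limit slack, which contradicts Lemma 3.1. This gives the negative half of our main result.

**Theorem 4.2 (Exponential cones cannot be eliminated).** *The closed convex semialgebraic set $C$ in (7) is representable with one positive semidefinite cone and six exponential cones. It is not semidefinite representable. In fact, no semidefinite representable set both contains all the atoms and satisfies all the inequalities $\ell_y\ge0$, $y\in Y$.*

**Theorem 4.3 (A proper cone).** *There is a proper semialgebraic cone in $\mathbf R^{113}$ that is representable with one positive semidefinite cone and six exponential cones, but is not semidefinite representable.*

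## 5 An example: matrix scaling

The set $C$ was designed for Theorem 4.2. We now turn to a familiar cone. The *capacity* of a nonnegative $n\times n$ matrix $M$ is
$$\operatorname{cap}(M)=\inf\Big\{\sum_{i,j}M_{ij}x_ix'_j:\ x,x'>0,\ \prod_ix_i\prod_jx'_j=1\Big\}.$$
A minimizer, when there is one, scales $M$ to a multiple of a doubly stochastic matrix. Let
$$K_n=\{(M,\tau):\ M\ge0,\ \tau\le\operatorname{cap}(M)\}.$$

By geometric programming duality (see Chandrasekaran and Shah, 2016), $(M,\tau)\in K_n$ if and only if there are matrices $\nu,\zeta$ with
$$(\zeta_{ij},\nu_{ij},M_{ij})\in\mathcal K_{\exp}\ \text{ for all }i,j,\qquad\tau\le\sum_{i,j}(\nu_{ij}+\zeta_{ij}),\tag{8}$$
and with all row and column sums of $\nu$ equal. This formulation uses $n^2$ exponential cones, and all its coefficients are $0$ or $\pm1$.

**Theorem 5.1 (Elimination can be exponentially expensive).** *Let $n\ge3$. The cone $K_n$ is second-order cone representable, but every semidefinite representation of it has size at least*
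$$\binom{n}{\lceil n/4\rceil}-2.$$

The first assertion is a case of the results on SAGE cones cited in Section 1; our contribution is the lower bound. It exceeds $2^{0.8n}$ for large $n$. The proof examines sums of squares for arithmetic–geometric mean inequalities, a subject developed by Reznick (1989).

## 6 Discussion

We showed that the exponential cone enlarges the class of semialgebraic sets that a generic solver can model exactly, and that it can shorten exact formulations exponentially.

The results concern exact representations only. The logarithm has efficient semidefinite approximations (Fawzi et al., 2019), so we claim no lower bound on the time needed to solve a problem to a given tolerance.

We have not tried to minimize the dimension of $C$, and we have not considered power cones with irrational exponents. Our representation of $C$ uses a positive semidefinite cone. We do not know whether a semialgebraic set representable by exponential cones alone must be second-order cone representable.

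---

# Supplement

## S.1 Proof of Lemma 2.1

Replace $\mathcal K$ by its smallest face containing all feasible values $A(y)$. Restrict $y$ to the affine subspace on which $A(y)$ lies in the span of that face.

Faces of $\mathbf S^k_+$ are isomorphic to cones $\mathbf S^{k'}_+$ with $k'\le k$. Proper faces of $\mathcal K_{\exp}$ have dimension at most two, so they are isomorphic to orthants. The new representation therefore has the required form, and it is strictly feasible. The conic duality theorem (Ben-Tal and Nemirovski, 2001) now gives (2).

Condition (2) is linear in $(\ell,b,B)$, and $\mathcal K_{\exp}^*$ is linearly isomorphic to $\mathcal K_{\exp}$ (see, *e.g.*, Lindstrom et al., 2020). This gives the last claim. ∎

## S.2 Proof of Lemma 2.2

By hypothesis, $\ell_y(z)=\langle A(z),B(y)\rangle$ on $Z\times Y$, where $A(z)\in\mathcal K=\mathbf S^k_+\times\mathcal K_{\exp}^N$ and $B(y)\in\mathcal K^*$. Take
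$$E=\{z:\ \text{there is }X\in\mathcal K\text{ with }\ell_y(z)=\langle X,B(y)\rangle\text{ for all }y\in Y\}.$$
The equations define an affine subspace of the pairs $(z,X)$, so $E$ is representable. Choosing $X=A(z)$ shows that $Z\subseteq E$. Each $\ell_y$ is nonnegative on $E$, because $B(y)\in\mathcal K^*$. ∎

## S.3 Proof of Lemma 3.1

We use a standard fact about radicals. Suppose that $l_1,\dots,l_j$ are pairwise nonproportional linear forms, all positive on a nonempty open subset of a real vector space. Then the functions
$$l_1^{\alpha_1}\cdots l_j^{\alpha_j},\qquad\alpha\in([0,1)\cap\mathbf Q)^j,\tag{S.1}$$
are linearly independent over the rational functions. Indeed, analytic continuation around a generic complex point of $\{l_i=0\}$ multiplies (S.1) by $\exp(2\pi\sqrt{-1}\,\alpha_i)$. Distinct $\alpha$ therefore give distinct characters.

Let $H$ be the set of positive circulations, which is open in $\mathcal G^\perp$. The six coordinates are pairwise nonproportional on $\mathcal G^\perp$. On its hyperplane $m_{12}=0$, the other five coordinates are
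$$m_{21},\quad m_{23},\quad m_{31},\quad m_{21}+m_{23},\quad m_{21}+m_{31}.\tag{S.2}$$
These are pairwise nonproportional and positive on an open subset of the hyperplane. By symmetry, the same holds for every arc.

**Lemma S.1.** *Suppose that a signomial $h(m)$ satisfies $|h(m)|\le\mathrm{const}\cdot\|m\|^{1/2}$ on $H$. Then $h$ agrees on $H$ with a linear combination of monomials $m^\alpha$ having $\alpha\ge0$ and $\sum_a\alpha_a=1/2$.*

*Proof.* Group the monomials by the fractional parts of their exponents. On $H$, this gives
$$h=\sum_{\alpha\in[0,1)^6}m^\alpha R_\alpha(m),$$
where each $R_\alpha$ is a rational function on $\mathcal G^\perp$ whose denominator is a product of coordinates. Discard the terms with $R_\alpha=0$.

Suppose that some $R_\alpha$ has a pole along $m_a=0$. Let $\theta$ be the smallest value of $\alpha_a+\operatorname{ord}_{m_a}R_\alpha$; then $\theta<0$. The exponents $\alpha$ attaining $\theta$ have the same entry $\alpha_a$, so their remaining entries are distinct as vectors.

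Let $m\in H$ tend to a point where $m_a=0$ and the other coordinates are positive. Then $m_a^{-\theta}h(m)\to0$, since $h$ stays bounded. On the other hand, the limit is a linear combination of distinct radicals in the other five coordinates, with nonzero rational functions as coefficients. This contradicts the independence of (S.1), applied to (S.2).

So every $R_\alpha$ is a polynomial on $\mathcal G^\perp$. Along each ray of $H$, the assumed bound forces all homogeneous components of $h$ to vanish, except the one of degree $1/2$. That component has the stated form. ∎

Now suppose that $f=\sum_lh_l^2$ on $H\times\mathbf R^3_{++}$.

**Step 1: reduction to a linear identity in $m$.** For each fixed $v$, we have $|h_l(m,v)|\le\mathrm{const}\cdot\|m\|^{1/2}$ on $H$. The monomials in $v$ are linearly independent. So the coefficient of each one in $h_l$ is a linear combination of finitely many functions $h_l(\cdot,v)$, and obeys the same kind of bound. By Lemma S.1, on $H\times\mathbf R^3_{++}$,
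$$h_l=\sum_{\alpha\ge0,\ \sum_a\alpha_a=1/2}m^\alpha h_{l\alpha}(v),$$
for signomials $h_{l\alpha}$.

Expand the squares, and write $e_a$ for the standard basis vectors. An exponent $\alpha+\alpha'$ lies in $[0,1)^6\setminus\{0\}$, unless $\alpha=\alpha'=e_a/2$ for some $a$. Since $f$ is linear in $m$, the independence of (S.1) gives
$$f(m,v)=\sum_am_ag_a(v),\qquad g_a=\sum_lh_{l,e_a/2}^2\ge0.\tag{S.3}$$
By linearity, (S.3) holds for every circulation $m$.

**Step 2: cycles of length two.** Taking $m=e_{ij}+e_{ji}$ gives
$$g_{ij}+g_{ji}=v_i/v_j+v_j/v_i-2.\tag{S.4}$$
Both summands are nonnegative, so $g_{ij}$ is bounded whenever $v_i/v_j$ is held fixed. Hence $g_{ij}$ is a signomial in the single variable $v_i/v_j$.

**Step 3: a cycle of length three.** Taking $m=e_{12}+e_{23}+e_{31}$ gives
$$(g_{12}-v_1/v_2)+(g_{23}-v_2/v_3)+(g_{31}-v_3/v_1)=-3.$$
The nonzero powers of the three ratios are distinct monomials, so each bracket is constant. By (S.4), $g_{12}=0$ when $v_1=v_2$. Therefore $g_{12}=v_1/v_2-1$. This is negative when $v_1<v_2$, which contradicts (S.3). ∎

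## S.4 Proof of Lemma 3.2

The first condition in (5) holds if and only if $G_z(\beta,U)\ge0$ for all $\beta\in\mathbf R^6$ and all $U\in\mathbf R^{6\times15}$. This is a linear matrix inequality, because $G_z$ is a quadratic polynomial whose coefficients are affine in $z$.

The second condition reads
$$\|p\|^2\pm(c_{ij}r_j-\xi_{ij}r_i)\le s_2,$$
and both quadratic forms on the left are positive semidefinite. The last condition bounds $\|p\|$ by a multiple of the geometric mean $t^{7/8}s_2^{1/8}$. These conditions are second-order cone representable (Ben-Tal and Nemirovski, 2001), and the remaining ones are linear. So $C_0$ is semidefinite representable, and it is closed.

The set $C$ is an intersection of $C_0$ with closed halfspaces. It is semialgebraic by quantifier elimination.

To find an interior point, fix $p>0$ and $t$ with $r_i>t>1$, and fix $u$ and $s_1$. Take $s_2$ large, and then $s_0$ large. Since $\ell_y(z)\ge\Delta_z(\beta)-\beta^T\xi$, a neighborhood of the resulting point lies in $C$.

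Finally, consider a line in $C_0$. The coordinates $s_2,s_0,t$ are nonnegative, so they are constant along it. The inequalities $\|p\|^2\le s_2$ and $\|u\|^2\le s_0$ then make $p$ and $u$ constant. The condition $\Delta_z\ge0$ bounds $s_1$, so $s_1$ is constant too. Thus there is no such line. ∎

## S.5 Proof of Lemma 3.3

Define vectors in $\mathbf R^6$ by
$$w=\log[r],\qquad\eta=\log[\lambda],\qquad W=w+\eta,\qquad x_a=c_a/[r]_a,\qquad d=x-\xi.$$
Note that $x\ge0$ and $W\in\mathcal G$.

**Bounds.** By (5) and the assumption $\rho<12L^3t$,
$$|w_a|\le\log L\le L,\qquad|d_a|\le\rho/t<12L^3.$$
Also,
$$200L^8t\le s_2=L^2t^2+\rho<L^2t^2+12L^3t,$$
so $t>188L^6$. Hence
$$t\ge2,\qquad w_a^2+|d_a|+d_a^2\le157L^6\le t.\tag{S.5}$$
Since $\eta_{ij}=-\eta_{ji}$ and $2\cosh s\ge2+s^2$, we also have
$$\sum_ae^{\eta_a}\ge6+\tfrac12\|\eta\|^2.\tag{S.6}$$

**The factorization.** Let $\Pi$ be the orthogonal projection onto $\mathcal U$. The diagonal of $\beta p^T$ is $\beta\circ\xi$, and $u,U\in\mathcal U$. Therefore
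$$G_z(\beta,U)=\|P(\beta\circ\xi)\|^2+\|\Pi(\beta p^T)-u+U\|^2+\Delta_z(\beta).$$
We claim that
$$\begin{aligned}
\ell_y(z)={}&\sum_a\beta_ax_a\varphi(W_a)\\
&+\|P(\beta\circ\xi)+\tfrac12W\|^2+\|\beta\circ d+\tfrac12W\|^2+\tfrac12\|w-\eta\|^2\\
&+\|\Pi(\beta p^T)-u+U\|^2+\Delta_z(\beta)\\
&+\sum_a\Big(\beta_a(|d_a|+d_a)+(1-\beta_a)|d_a|+(1-\beta_a^2)d_a^2\Big)\\
&+t\Big(\sum_ae^{\eta_a}-6-\tfrac12\|\eta\|^2\Big)+\big(\tfrac t2-1\big)\|\eta\|^2+\sum_a\big(t-w_a^2-|d_a|-d_a^2\big).
\end{aligned}\tag{S.7}$$
To check this, observe that the first line equals
$$\sum_a\beta_ac_a[\lambda]_a-\beta^Tx-(\beta\circ x)^TW.$$
Since $PW=W$, the second line equals
$$\|P(\beta\circ\xi)\|^2+(\beta\circ x)^TW+\|\beta\circ d\|^2+\|w\|^2+\|\eta\|^2.$$
The last two lines add up to
$$\beta^Td-\|\beta\circ d\|^2+t\sum_a[\lambda]_a-\|w\|^2-\|\eta\|^2.$$
Adding these three expressions to the third line gives (6).

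The first line of (S.7) consists of six exponential kernels. The second and third lines are semidefinite, by F2 and F3. The last two lines are semidefinite, by F1, (S.5) and (S.6).

In particular, $\ell_y(z)\ge0$ throughout this regime. Atoms have $\rho=0$, so they lie in $C$. ∎

## S.6 Proof of Lemma 3.4

Fix $z\in C$ with $\rho\ge12L^3t$. The function $y\mapsto\ell_y(z)$ is coercive in $U$ and in $\log[\lambda]\in\mathcal G$, and $\beta$ ranges over a compact set. So it has a minimizer $(\beta^\star,U^\star,\lambda^\star)$. The minimum is nonnegative, because $z\in C$. Choose one minimizer for each $z$, and put
$$k_a=[\lambda^\star]_a,\qquad m_a=(\beta_a^\star c_a+t)k_a,\qquad Z_a=([\lambda]_a/k_a)^{1/2}-1.$$

Stationarity in $\log[\lambda]$ says that $m$ is a circulation. Comparing $\lambda^\star$ with $(1,1,1)$ gives
$$tk_a\le\sum_bm_b\le\sum_b(\beta^\star_bc_b+t)\le12Lt.$$
Since $c_a\le Lt$, it follows that
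$$k_ac_a^2/t\le12L^3t\le\rho.\tag{S.8}$$

Substitute $[\lambda]_a=k_a(1+Z_a)^2$ into (6), and complete the square. This gives
$$\ell_y(z)=\sum_ak_a\Big(\beta_ac_aZ_a^2+t\big(Z_a+c_a(\beta_a-\beta_a^\star)/t\big)^2\Big)+2\sum_am_aZ_a+q(\beta,U),\tag{S.9}$$
where
$$q(\beta,U)=\ell_{(\beta,U,\lambda^\star)}(z)-\sum_a\frac{k_ac_a^2}{t}(\beta_a-\beta^\star_a)^2.$$
We show that each of the three terms in (S.9) is semidefinite.

**The first term.** Every power of $1+Z_a$ is a positive function of $z$ times a positive function of $y$. So F1 and F2 apply.

**The second term.** The positive circulation $m$ is a nonnegative combination of directed cycles, with coefficients depending only on $z$. The product of the numbers $1+Z_a$ around any cycle is $1$. For a cycle of length two,
$$Z_{ij}+Z_{ji}=\big((1+Z_{ij})^{1/2}-(1+Z_{ji})^{1/2}\big)^2.$$
For a cycle of length three, let $X_1,X_2,X_3$ be the cube roots of its numbers $1+Z_a$. The sum of its $Z_a$ is then
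$$X_1^3+X_2^3+X_3^3-3X_1X_2X_3=\tfrac12(X_1+X_2+X_3)\sum_{i<j}(X_i-X_j)^2.$$
Again, F1 and F2 apply.

**The third term.** The quadratic part of $q$ is
$$\|\beta p^T+U\|^2+\sum_a(\rho-k_ac_a^2/t)\beta_a^2,$$
which is positive semidefinite by (S.8). At $(\beta^\star,U^\star)$, the value and gradient of $q$ equal those of $\ell_{(\beta,U,\lambda^\star)}(z)$. So the value is nonnegative, and the gradient in $U\in\mathcal U$ is zero.

Let $\nu$ be the gradient in $\beta$. By optimality, $\nu_a>0$ implies $\beta_a^\star=0$, and $\nu_a<0$ implies $\beta_a^\star=1$. Taylor's formula therefore gives
$$q=q_0+\sum_a\big(\max\{\nu_a,0\}\,\beta_a+\max\{-\nu_a,0\}\,(1-\beta_a)\big),$$
where $q_0$ is a quadratic polynomial that is nonnegative on $\mathbf R^6\times\mathcal U$. Now F1 and F3 apply. ∎

## S.7 Proof of Lemma 4.1

Choose the representation of $D$ as in Lemma 2.1. The equivalence in that lemma is a first-order statement, so it also holds over $\mathbf F$.

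Write $z=\pi(y)$ and $A(y)=JJ^T$, where $y$ and $J$ have entries in $\mathbf F$ and $J$ has at most $k$ rows. The maps $\pi$ and $A$ have real coefficients, so
$$\sigma_xz=\pi(\sigma_xy),\qquad A(\sigma_xy)=\sigma_x(J)\sigma_x(J)^T.$$

Let $g$ be a limit slack, with affine function $\ell$. Take $b$ and $B$ as in (2), and write $b=b_0^2$ and $B=B_0^TB_0$ over $\mathbf F$. Then
$$\ell(\sigma_xz)=b_0^2+\|B_0\,\sigma_x(J)\|^2.\tag{S.10}$$

**Part (i).** The element $b_0$ and the entries of $B_0\sigma(J)$ belong to $\mathcal R((T))$. Let $h_1,h_2,\ldots\in\mathcal R$ be their coefficients of $T^0$.

For $x\in\Omega$, the left side of (S.10) is $g(x)$ plus an infinitesimal. Leading terms cannot cancel in a sum of squares. So, after evaluation at $x$, none of the squared series contains a positive power of $T$. Comparing coefficients of $T^0$ gives $g(x)=\sum_lh_l(x)^2$.

**Part (ii).** Let $\mathcal V$ be the $\mathbf F$-span of the rows of $\sigma(J)$; its dimension is at most $k$. Consider the elements of $\mathcal V$ that contain no positive power of $T$, and let $\mathcal V_0$ be the real vector space of their coefficients of $T^0$. Its elements are vectors of signomials.

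We have $\dim\mathcal V_0\le k$. Indeed, any $k+1$ such elements of $\mathcal V$ satisfy a nontrivial linear relation over $\mathbf F$. Divide the relation by its coefficient of largest absolute value, and take coefficients of $T^0$. The result is a nontrivial relation over $\mathbf R$.

Since all $\delta_l=0$, we can write $\sigma(T^\gamma)=\mu_\gamma(x)T^\gamma$, for monomials satisfying $\mu_{\gamma+\gamma'}=\mu_\gamma\mu_{\gamma'}$. For $\theta\in\mathbf R^n_{++}$, the map
$$\sum_\gamma h_\gamma(x)T^\gamma\ \longmapsto\ \sum_\gamma h_\gamma(\theta\circ x)\,\mu_\gamma(\theta)^{-1}T^\gamma$$
is a ring automorphism of $\mathcal R((T))$. It preserves $\mathbf F$ and fixes every element of $\sigma(\mathbf F)$, so it preserves $\mathcal V$. Hence $\mathcal V_0$ is invariant under $h(x)\mapsto h(\theta\circ x)$.

Distinct monomials are distinct characters of this action. So each monomial occurring in $\mathcal V_0$ accounts for at least one dimension of $\mathcal V_0$, and at most $k$ monomials occur. The space $\mathcal V_0$ does not depend on $g$.

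Finally, in $B_0\sigma(J)$, the coefficients of positive powers of $T$ vanish on $\Omega=\mathbf R^n_{++}$, so they are zero. The coefficient of $T^0$ in each row thus lies in $\mathcal V_0$. One further monomial, the constant $1$, accounts for $b_0$. ∎

## S.8 Proof of Theorem 4.2

**The representation.** Multiply the factorizations in Lemmas 3.3 and 3.4 by the indicator functions of their regimes, and add them. On $C\times Y$, this expresses $\ell_y(z)$ as a semidefinite kernel plus six exponential kernels.

Let $E$ be the set given by Lemma 2.2 with $Z=C$. By (7), we have $C=C_0\cap E$. By Lemma 3.2, $C$ is therefore representable with six exponential cones.

**The obstruction.** Suppose that a semidefinite representable set $D$ contains all atoms and satisfies all the inequalities $\ell_y\ge0$. Both properties transfer to $\mathbf F$. We will exhibit $f$ as a limit slack.

Let $E_1,\dots,E_{88}$ be an orthonormal basis of $\mathcal U$. Choose real numbers
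$$\alpha_a\in(1,1.01),\qquad\gamma_i\in(1,1.01),\qquad\omega_l>2,$$
that, together with $1$, are linearly independent over $\mathbf Q$. Put
$$\xi_a=T^{\alpha_a},\qquad r_i=T^{\gamma_i},\qquad c=\xi\circ[r],\qquad u=\sum_lT^{\omega_l}E_l,\qquad t=T^{0.9}.$$
Then $r_i\ge t\ge1$ and $\|p\|<T^{1.02}$, so $200\|p\|^6<T^{6.3}=t^7$. These data define an atom $z\in D(\mathbf F)$.

Define $y=(\beta,U,\lambda)\in Y(\mathbf F)$ by
$$\beta_a=T^{1-\alpha_a},\qquad U=u,\qquad\lambda_i=T^{-\gamma_i}.$$

Take signomials in the variables $x=(m,v)\in\mathbf R^6_{++}\times\mathbf R^3_{++}$, and put
$$\hat p=(m\circ\xi,\ m\circ[v]\circ c,\ v\circ r).$$
Let $\sigma$ be a substitution with
$$T\mapsto T,\qquad T^{\alpha_a}\mapsto m_aT^{\alpha_a},\qquad T^{\gamma_i}\mapsto v_iT^{\gamma_i},\qquad T^{\omega_l}\mapsto T^{\omega_l}+\langle E_l,\beta\hat p^{\,T}\rangle.$$
This has the form (3), because $\delta_l=T^{-\omega_l}\langle E_l,\beta\hat p^{\,T}\rangle$ is infinitesimal. It satisfies
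$$\sigma(p)=\hat p,\qquad\sigma(u)=U+\Pi(\beta\hat p^{\,T}),\qquad\sigma(t)=t.$$

Now let $m$ be a positive circulation. The diagonal of $\beta\hat p^{\,T}$ is $Tm$, so $\Pi(\beta\hat p^{\,T})=\beta\hat p^{\,T}$. Also, $\Delta_{\sigma_xz}=0$, because $\sigma_x$ preserves the polynomial equations satisfied by an atom. Hence $G_{\sigma_xz}(\beta,U)=0$.

Since $\beta_a\xi_a=\beta_ac_a[\lambda]_a=T$, we get
$$T^{-1}\ell_y(\sigma_xz)=\sum_am_a([v]_a-1)+T^{-0.1}\sum_a[\lambda]_a.$$
The last term is infinitesimal, because $[\lambda]_a<T^{0.01}$.

So $f$ is a limit slack on $\Omega=H\times\mathbf R^3_{++}$. By Lemma 4.1(i), it agrees there with a sum of squares of signomials. This contradicts Lemma 3.1.

By Lemma 3.3 and (7), the set $C$ contains all atoms and satisfies all the inequalities. Thus $C$ is not semidefinite representable. ∎

## S.9 Proof of Theorem 4.3

Let
$$K=\operatorname{cl}\{(\theta,\theta z):\ \theta>0,\ z\in C\}\subseteq\mathbf R^{113}.$$
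By Lemma 3.2, $K$ is a proper semialgebraic cone, and its section at $\theta=1$ is $C$. So $K$ is not semidefinite representable, by Theorem 4.2.

Its dual $K^*$ is the cone of affine functions that are nonnegative on $C$. By Theorem 4.2 and Lemma 2.1, $K^*$ is representable with six exponential cones. Applying Lemma 2.1 to $K^*$, and keeping only the functions with zero constant term, gives the same for $K^{**}=K$. ∎

## S.10 Proof of Theorem 5.1

In this section, $\pi$ ranges over the permutations of $\{1,\dots,n\}$.

**A second-order cone representation.** We claim that
$$\operatorname{cap}(M)=\max\Big\{\sum_\pi n\Big(\prod_iM^\pi_{i\pi(i)}\Big)^{1/n}:\ M^\pi\ge0,\ \sum_\pi M^\pi\le M\Big\}.$$
The arithmetic–geometric mean inequality shows that the right side is at most $\operatorname{cap}(M)$.

Conversely, take $\nu$ from (8), with $\tau=\operatorname{cap}(M)$. By Birkhoff's theorem, $\nu$ is a combination of some permutation matrices, with weights $\theta_\pi>0$. For these $\pi$, put $M^\pi_{ij}=M_{ij}\theta_\pi/\nu_{ij}$ when $j=\pi(i)$, and set all other entries to zero. Then $\sum_\pi M^\pi\le M$. Using $\theta(1+\log(g/\theta))\le g$, we get
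$$\tau\le\sum_\pi\theta_\pi\sum_i\Big(1+\log\frac{M^\pi_{i\pi(i)}}{\theta_\pi}\Big)\le\sum_\pi n\Big(\prod_iM^\pi_{i\pi(i)}\Big)^{1/n}.$$
This proves the claim. Geometric means are second-order cone representable, so $K_n$ is too.

**A common set of monomials.** Suppose that $K_n$ has a semidefinite representation of size $k$. By Lemma 2.1, $K_n^*$ has one of size at most $k+1$. By the definition of capacity, $K_n^*$ contains
$$\Big((x_ix'_j)_{ij},\ -\big(\textstyle\prod_ix_i\prod_jx'_j\big)^{1/n}\Big)$$
for all $x,x'>0$.

Let $z\in K_n^*(\mathbf F)$ be this point at $x_i=T^{\alpha_i}$ and $x'_j=T^{\gamma_j}$, where the exponents are linearly independent over $\mathbf Q$. Let $\sigma$ be a substitution sending $T^{\alpha_i}$ to $x_iT^{\alpha_i}$, and $T^{\gamma_j}$ to $x'_jT^{\gamma_j}$.

For each $\pi$, the arithmetic–geometric mean inequality shows that $K_n(\mathbf F)$ contains the pair
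$$M_{ij}=T^{-\alpha_i-\gamma_j}\,\mathbf 1\{j=\pi(i)\},\qquad\tau=nT^{-(\sum_i\alpha_i+\sum_j\gamma_j)/n}.$$
Its inner product with $\sigma(z)$ is
$$f_\pi(x,x')=\sum_ix_ix'_{\pi(i)}-n\Big(\prod_ix_i\prod_jx'_j\Big)^{1/n}.$$
So every $f_\pi$ is a limit slack on the whole orthant. By Lemma 4.1(ii), there is a set $\mathcal B$ of at most $k+2$ monomials such that each $f_\pi$ is a sum of squares $\sum_lh_l^2$, with all $h_l$ in the span of $\mathcal B$.

**Each permutation needs a monomial with varied exponents.** Fix $\pi$. The function $f_\pi$ is unchanged when $x_i$ is multiplied, and $x'_{\pi(i)}$ is divided, by the same positive number. Each $h_l$ is bounded under this operation, so it is unchanged too. Thus every monomial $x^b(x')^{b'}$ occurring in some $h_l$ satisfies
$$b_i=b'_{\pi(i)}\quad\text{for all }i.\tag{S.11}$$

Call a monomial *varied* if no value occurs in more than $3n/4$ entries of $b$. We claim that some $h_l$ contains a varied monomial.

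Suppose not. Whenever a value occurs in more than $n/2$ entries of $b$, denote it by $\operatorname{maj}(b)$. Define a linear functional $\Lambda$ on signomials by
$$\Lambda\big(x^b(x')^{b'}\big)=2^{\operatorname{maj}(b)}$$
for such $b$, and by zero otherwise.

If neither of two monomials is varied, then their exponents $b$ and $\tilde b$ both take their majority values on a common set of more than $n/2$ indices. So $\operatorname{maj}(b+\tilde b)=\operatorname{maj}(b)+\operatorname{maj}(\tilde b)$. It follows that
$$\Lambda(f_\pi)=\sum_l\Lambda(h_l)^2\ge0.$$
But $n\ge3$, so a standard basis vector has majority value $0$. Hence $\Lambda(f_\pi)=n-n2^{1/n}<0$, a contradiction.

**Counting.** Fix a varied monomial. There is a set of values $S$ such that $I=\{i:b_i\in S\}$ has $n/4\le|I|\le3n/4$. Indeed, if some value occurs at least $n/4$ times, take that value alone. Otherwise, add values to $S$ until $|I|\ge n/4$.

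Any permutation satisfying (S.11) maps $I$ onto the fixed set $\{j:b'_j\in S\}$. The fraction of permutations that do so is at most
$$\binom n{|I|}^{-1}\le\binom n{\lceil n/4\rceil}^{-1}.$$
Every permutation satisfies (S.11) for some varied monomial in $\mathcal B$. Therefore
$$k+2\ge|\mathcal B|\ge\binom n{\lceil n/4\rceil}.\qquad∎$$
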